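# Steady State and Chaos of LMMSE Filtering in Feedback Systems with White Random Modes: Application to Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the linear minimum mean squared error (LMMSE) filter of a system with i.i.d. random modes reaches a steady state when its own estimate is fed back into the system. The additive noises are nondegenerate throughout. If the plant is mean-square stable and the estimate enters only the measurement equation, the gain is shown to converge exponentially, although its recursion is not monotone. If the estimate also serves as the control, convergence can fail. For a family of stable two-state plants, suitably initialized, the gain follows the map $\tau\mapsto1-\mu\tau^2$ exactly, with any prescribed $\mu\in(0,2)$. With more states, every polynomial map of a cube into its interior is realized, up to a constant slowdown. The oscillation can be indispensable: we construct a loop that the LMMSE filter keeps bounded in mean square, from an open set of initial conditions, and that no linear time-invariant compensator can keep bounded.

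## I. Introduction

Recursive filters are usually analyzed and implemented in their steady-state form. For the Kalman filter (KF) this is justified by the convergence of the Riccati recursion. The justification extends to LMMSE filters of stable systems with randomly switching coefficients [3], [4], which include the problem of uncertain observations [2].

Sigalov, Michaeli and Oshman [1] considered systems with white random modes in which the LMMSE estimate reappears in the model. It enters the dynamics equation as a control, and the measurement equation as, for example, the center of a validation window. They derived the filter but did not study its asymptotic behavior.

These feedback terms create a loop that the KF does not have. An estimate multiplied by a random matrix acts as noise, and a better estimate has a larger second moment. The accuracy of the filter at one step therefore sets the noise it faces at the next.

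In this paper we show that the two feedback terms have very different effects on the steady state.

1. Feedback in the measurement equation alone never destroys convergence when the plant is stable (Theorem 1).
2. Feedback in the dynamics equation can make the gain and the mean squared error periodic or chaotic. Two states, one measurement and one random sign suffice (Theorem 2).
3. With more states, the gain can follow any polynomial map of a cube into its interior (Theorem 3).
4. There is an unstable plant that the oscillating filter keeps bounded, when suitably initialized, and that no time-invariant linear compensator keeps bounded (Theorem 4).

The gain is a deterministic sequence, computable off line from constant statistics. Its oscillations are thus unrelated to any particular realization of the modes.

Section II states the model and reviews related work. The asymptotic behavior of the filter is analyzed in Section III. The application to stabilization is presented in Section IV, and Section V concludes.

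## II. System Model and Related Work

Following [1], we study the system
$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_k\hat x_k+C_kw_k, && k\ge0,\\
y_k&=H_kx_k+G_kv_k+F_k\hat x_{k-1}, && k\ge1.
\end{aligned}\tag{1}
$$
Here $\hat x_k$ is the LMMSE estimate, that is, the orthogonal projection of $x_k$ onto the affine functions of $y_1,\dots,y_k$. The *initial condition* consists of the mean $\bar x_0=\hat x_0$ and the covariance $P_0$ of $x_0$.

Each of the sequences $\{(A_k,B_k,C_k)\}$, $\{(H_k,G_k,F_k)\}$, $\{w_k\}$ and $\{v_k\}$ is i.i.d. with finite second moments. They are independent of one another and of $x_0$. The noises have zero mean and identity covariance, and the matrices within a triple may be correlated. We omit the time index of the modes inside expectations, and write $\bar A=\mathbb E[A]$ and $\tilde A=A-\bar A$, and likewise for the other matrices.

The system is *regular* if $\mathbb E[CC^\top]\succ0$ and $\mathbb E[GG^\top]\succ0$. The plant is *stable* if $\mathbb E[A\otimes A]$ has spectral radius less than one. Equivalently, all solutions of $x_{k+1}=A_kx_k$ tend to zero in mean square.

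Without feedback, De Koning [3] obtained the steady-state filter for stable plants with white parameters, and Costa and Guerra [4] treated Markov modes. Bougerol [5] proved that the standard Riccati map is a contraction. Gaubert and Qu [6] proved contraction in Thompson's metric for generalized Riccati equations that preserve the order of positive definite matrices. Theorem 1 adapts the differential form of this method to a recursion that does not preserve the order.

Closed-loop moment recursions of the kind used below occur in control with multiplicative noise [7], [8]. The iterations studied in [7], [9] also update the control gain. Here, as in [1], the control law is fixed, and we make no claim about those iterations.

Byrnes, Lindquist and McGregor [10] found unpredictable behavior in the KF equations, for parameters that do not correspond to a stochastic system. In our examples the gain is, at every step, the true LMMSE gain of a regular system. Theorem 3 is in the spirit of universality results for other equations, such as [11].

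Time-varying compensators are known to outperform time-invariant ones under decentralization constraints [12] and under model uncertainty [13]. In Theorem 4 the compensator is centralized and the statistics are known. Moreover, the filter produces the time variation by itself. To our knowledge, Theorems 1–4 are new.

## III. Asymptotic Behavior of the Linear Optimal Filter

We use the parallel sum $X:Y=X(X+Y)^{-1}Y$ of positive semidefinite matrices, or nonnegative scalars, with $X+Y\succ0$. It satisfies [14]
$$
z^\top(X:Y)z=\min_{z_1+z_2=z}\big(z_1^\top Xz_1+z_2^\top Yz_2\big).\tag{2}
$$

### A. Computation of the Second-Order Moments

Let $e_k=x_k-\hat x_k$, $P_k=\mathbb E[e_ke_k^\top]$, $\Lambda_k=\mathbb E[\hat x_k\hat x_k^\top]$ and $\Sigma_k=\mathbb E[x_kx_k^\top]=P_k+\Lambda_k$. Put $D_k=A_k+B_k$ and $J_k=\tilde H_k\bar D+\tilde F_k$.

**Lemma 1.** *For a regular system,*
$$
\hat x_{k+1}=\bar D\hat x_k+K_{k+1}\big(y_{k+1}-(\bar H\bar D+\bar F)\hat x_k\big),
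$$
*where*
$$
\begin{aligned}
M_{k+1}&=\mathbb E[AP_kA^\top]+\mathbb E[\tilde D\Lambda_k\tilde D^\top]+\mathbb E[CC^\top],\\
R_{k+1}&=\mathbb E[\tilde HM_{k+1}\tilde H^\top]+\mathbb E[J\Lambda_kJ^\top]+\mathbb E[GG^\top],\\
K_{k+1}&=M_{k+1}\bar H^\top(\bar HM_{k+1}\bar H^\top+R_{k+1})^{-1},\\
P_{k+1}&=(M_{k+1}^{-1}+\bar H^\top R_{k+1}^{-1}\bar H)^{-1},\\
\Lambda_{k+1}&=\bar D\Lambda_k\bar D^\top+M_{k+1}-P_{k+1}.
\end{aligned}\tag{3}
$$

*Proof.* Let $e^-=x_{k+1}-\bar D\hat x_k=A_ke_k+\tilde D_k\hat x_k+C_kw_k$. This vector is orthogonal to $1,y_1,\dots,y_k$, so it is the prediction error. Its covariance is $M_{k+1}$, because $\mathbb E[e_k\hat x_k^\top]=0$. Next,
$$
y_{k+1}-(\bar H\bar D+\bar F)\hat x_k=\bar He^-+\big(\tilde H_{k+1}e^-+J_{k+1}\hat x_k+G_{k+1}v_{k+1}\big).
$$
The last parenthesis is orthogonal to $1,y_1,\dots,y_k$ and to $e^-$, and has covariance $R_{k+1}$. The left side is therefore the innovation. Projecting $e^-$ onto it gives (3). ∎

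This is the filter of [1], with the index of the gain shifted by one and with one correction. Section III-E of [1] accounts for the control $\hat x_k$ by replacing $A_k$ with $D_k$ throughout, which would put $\mathbb E[DP_kD^\top]$ in the first line of (3). The error $e_k$ is, however, propagated by $A_k$ alone. For deterministic modes, (3) gives the KF covariance, which does not depend on $B$.

### B. Feedback in the Measurement Equation

Even for $B_k=0$, the map $P_k\mapsto P_{k+1}$ need not be monotone. For example, take $A=0$, $C=H=G=1$, and let $F_k$ be a symmetric random sign. Then $P_{k+1}=(2-P_k)/(3-P_k)$ for $k\ge1$, which decreases in $P_k$. We overcome this by measuring perturbations of $P_k$ against $P_k$ and $\Lambda_k$ simultaneously.

**Theorem 1.** *Consider a regular system with a stable plant and $B_k=0$. There exist $P_\infty$, $K_\infty$ and $\theta<1$, depending only on the system, such that for every initial condition*
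$$
\|P_k-P_\infty\|+\|K_k-K_\infty\|=O(\theta^k).
$$

*Proof.* We first pass to a limiting map. Since $\Sigma_{k+1}=\mathbb E[A\Sigma_kA^\top]+\mathbb E[CC^\top]$, the matrices $\Sigma_k$ converge exponentially to some $\Sigma\succ0$. Let
$$
Q=\Sigma-\bar A\Sigma\bar A^\top\succeq\mathbb E[CC^\top].
$$
Substitute $\Lambda_k=\Sigma_k-P_k$ in (3) and replace $\Sigma_k$ by $\Sigma$. The update of $P$ becomes $\Phi(P)=(M^{-1}+\bar H^\top R^{-1}\bar H)^{-1}$, with
$$
M=\bar AP\bar A^\top+Q,\qquad R=R_0+\mathcal R_1(P)+\mathcal R_2(\Sigma-P).
$$
Here $R_0=\mathbb E[GG^\top]+\mathbb E[\tilde HQ\tilde H^\top]$. The linear maps $\mathcal R_1(X)=\mathbb E[\tilde H\bar AX\bar A^\top\tilde H^\top]$ and $\mathcal R_2(X)=\mathbb E[JXJ^\top]$ preserve the order.

Choose $\delta>0$ with $2\delta\mathcal R_2(\Sigma)\preceq\frac12\mathbb E[GG^\top]$, and let $\Omega=(1+2\delta)\Sigma$. Then
$$
R\succeq\tfrac12\mathbb E[GG^\top]+\mathcal R_1(P)+\mathcal R_2(\Omega-P).\tag{4}
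$$
Define the compact convex set
$$
\mathcal K=\Big\{P:\ \big(\mathbb E[CC^\top]^{-1}+2\bar H^\top\mathbb E[GG^\top]^{-1}\bar H\big)^{-1}\preceq P\preceq(1+\delta)\Sigma\Big\}.
$$
The map $\Phi$ sends $\mathcal K$ into itself. The lower bound follows from (4) and $M\succeq Q$, and the upper bound from $\Phi(P)\preceq M\preceq(1+\delta)\Sigma$. The true $P_k$ obeys the same lower bound for $k\ge1$, and $P_k\preceq\Sigma_k$. Hence $P_k\in\mathcal K$ for all $k\ge k_0$, for some $k_0$.

We next show that $\Phi$ is a contraction. For $0\prec X\prec\Omega$ let
$$
W(X)=X:(\Omega-X)=X-X\Omega^{-1}X.
$$
By (2), $W(P)\preceq P$ and $W(P)\preceq\Omega-P$. Note that $\Omega-M=\bar A(\Omega-P)\bar A^\top+2\delta Q$. Apply (2) to $W(M)$ and minimize the terms containing $Q$ separately from the others. This gives
$$
W(M)\succeq\bar AW(P)\bar A^\top+\delta'Q,\qquad\delta'=\frac{2\delta}{1+2\delta}.\tag{5}
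$$

Let $P\in\mathcal K$, and let $Z$ be symmetric with $\pm Z\preceq W(P)$. Dots denote derivatives in the direction $Z$. We have $\dot M=\bar AZ\bar A^\top$ and $\dot R=\mathcal R_1(Z)-\mathcal R_2(Z)$. By (5) and (4),
$$
\pm\dot M\preceq W(M)-\delta'Q,\qquad\pm\dot R\preceq\mathcal R_1(P)+\mathcal R_2(\Omega-P)\preceq R.
$$
Write $Y=\Phi(P)$. Since $M^{-1}W(M)M^{-1}=M^{-1}-\Omega^{-1}$,
$$
\begin{aligned}
\pm Y^{-1}\dot YY^{-1}&=\pm\big(M^{-1}\dot MM^{-1}+\bar H^\top R^{-1}\dot RR^{-1}\bar H\big)\\
&\preceq Y^{-1}-\Omega^{-1}-\delta'M^{-1}QM^{-1}.
\end{aligned}
$$
Thus $\pm\dot Y\preceq W(Y)-\delta'YM^{-1}QM^{-1}Y$. By compactness, the right side is at most $\theta_0W(Y)$, with one $\theta_0<1$ for all $P\in\mathcal K$.

In the norms $\|Z\|_P=\min\{t:\pm Z\preceq tW(P)\}$, this says that $\|\dot Y\|_{\Phi(P)}\le\theta_0\|Z\|_P$. These norms are uniformly equivalent on $\mathcal K$. By the chain rule and convexity, the iterate $\Phi^j$ is Lipschitz on $\mathcal K$ with constant $c\theta_0^j$. In particular, $\Phi$ has a unique fixed point $P_\infty\in\mathcal K$.

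Finally, telescoping gives
$$
\|P_k-P_\infty\|\le c\theta_0^{k-k_0}\|P_{k_0}-P_\infty\|+c\sum_{j=k_0}^{k-1}\theta_0^{k-1-j}\|P_{j+1}-\Phi(P_j)\|.
$$
The update is smooth in $(P_j,\Sigma_j)$, so $\|P_{j+1}-\Phi(P_j)\|=O(\|\Sigma_j-\Sigma\|)$. Hence $P_k$ converges exponentially. So does $K_{k+1}$, which is a smooth function of $(P_k,\Sigma_k)$. ∎

### C. Feedback in the Dynamics Equation

In the remaining constructions, each occurrence of $\varepsilon$ denotes its own independent i.i.d. sequence of symmetric signs. Each occurrence of $w$ or $v$ denotes its own independent scalar noise. For a scalar $z$ we write $\langle z\rangle=\mathbb E[z^2]$, and we set $\ell=(1\ \ {-1})$.

Our building block is a *cell*: a pair $\xi=(\xi^+,\xi^-)^\top$ of zero-mean state components, observed through $\xi^++\xi^-+gv$. These three terms must be uncorrelated with one another and with all other current and past measurements. Put
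$$
\sigma=\langle\xi^+\rangle+\langle\xi^-\rangle,\qquad u=\langle\xi^+\rangle-\langle\xi^-\rangle,\qquad\lambda=\frac{u^2}{\sigma+g^2}.
$$
The estimate $\hat\xi$ depends only on the cell's own measurement, and
$$
\text{gain}=\frac{(\sigma+u,\ \sigma-u)^\top}{2(\sigma+g^2)},\qquad\langle\ell\hat\xi\rangle=\lambda,\qquad\langle\ell(\xi-\hat\xi)\rangle=\sigma-\lambda.\tag{6}
$$
The filter thus divides the power $\sigma$ into two parts, according to the square of the imbalance $u$. We route these parts back into the same cell:
$$
\begin{aligned}
x^+_{k+1}&=a\,\varepsilon\,\ell\hat x_k+cw,\\
x^-_{k+1}&=a\,\ell(x_k-\hat x_k)+cw,\\
y_k&=x_k^++x_k^-+gv,
\end{aligned}\tag{7}
$$
where $0<a<1$, $2c^2=1-a^2$ and $g>0$. This is a regular system of the form (1), in which only $B_k$ is random. The plant is stable, since $A$ has eigenvalues $0$ and $-a$.

**Theorem 2.** *Let $\kappa=1/(1+g^2)$ and $\mu=2\kappa a^4$, so that $\mu$ can take any value in $(0,2)$. For system (7), $\mathbb E\|x_k\|^2\to1$ from every initial condition. If $\langle\ell x_0\rangle=1$, then for $k\ge1$*
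$$
K_k=\frac\kappa2\begin{pmatrix}1-a^2\tau_k\\1+a^2\tau_k\end{pmatrix},\qquad\operatorname{tr}P_k=1-\frac\kappa2(1+a^4\tau_k^2),
$$
*where*
$$
\tau_{k+1}=1-\mu\tau_k^2,\qquad\tau_1=1-2(\ell\bar x_0)^2.\tag{8}
$$

*Proof.* Here $\bar D=0$ and $M_k$ is diagonal, so $x_k$ is a cell for $k\ge1$. By (6) and (7),
$$
\sigma_{k+1}=a^2\sigma_k+1-a^2,\qquad u_{k+1}=a^2(2\lambda_k-\sigma_k).\tag{9}
$$
These identities also hold for $k=0$, with $\sigma_0=\langle\ell x_0\rangle$ and $\lambda_0=(\ell\bar x_0)^2$. The first gives $\mathbb E\|x_k\|^2=\sigma_k\to1$.

If $\sigma_0=1$, then $\sigma_k=1$ and $\lambda_k=\kappa u_k^2$ for $k\ge1$. Substituting $u_k=-a^2\tau_k$ yields (8). The gain follows from (6), and $\operatorname{tr}P_k=1-\operatorname{tr}\Lambda_k=1-\frac\kappa2(1+u_k^2)$. ∎

Every $\tau_1\in[-1,1]$ occurs, so the filter inherits the known dynamics of the quadratic family.

- For $\mu>3/4$, both fixed points of (8) are repelling. The gain and the mean squared error then converge for at most countably many $\tau_1$.
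- For $\mu\ge7/4$, there is an orbit of period three, and hence orbits of every period [15].
- For a set of $\mu$ of positive Lebesgue measure, (8) has an absolutely continuous invariant probability measure [16].

The failure of convergence is robust. For $3/4<\mu<5/4$, map (8) has an attracting two-cycle with multiplier $4(1-\mu)$. Recursion (3) factors through the triangular map (9), so its corresponding cycle is linearly stable. Since (3) depends smoothly on the first two moments of the modes, the attracting cycle persists under all sufficiently small changes of these moments.

The randomness can also be confined to the measurement equation. For small $c>0$ and $\alpha^2=4(1-3c^2)$, consider the open-loop unstable system
$$
\begin{gathered}
x^1_{k+1}=\alpha(x_k^1-\hat x_k^1)+cw,\qquad x^2_{k+1}=cw,\\
y_k=x_k^1+x_k^2+\alpha\varepsilon\big(\hat x^1_{k-1}-\hat x^2_{k-1}/(2c^2)\big)+cv.
\end{gathered}
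$$
Let $m_k=\langle x_k^1\rangle$. If $\langle y_k\rangle=1$, then $K_k=(m_k,c^2)^\top$, and so
$$
m_{k+1}=\alpha^2m_k(1-m_k)+c^2,\qquad\langle y_{k+1}\rangle=m_{k+1}+\alpha^2(m_k-\tfrac12)^2+2c^2=1.
$$
The choice $\bar x_0=0$, $\langle x_0^1\rangle=1/4$ gives $\langle y_1\rangle=1$. The gain then follows a map affinely conjugate to (8), with $\mu=\alpha^2(\frac12-2c^2)$, which tends to $2$ as $c\to0$.

### D. Realization of Polynomial Maps

**Theorem 3.** *Let $f:[-1,1]^d\to(-1,1)^d$ be a polynomial map. There exist an integer $L$, a number $\kappa\in(0,1)$, and a regular system with a stable plant, finitely many modes, deterministic $C,H,G$ and $F=0$, with the following properties.*

*(a) $\mathbb E\|x_k\|^2$ is bounded for every initial condition.*

*(b) For each $z\in[-1,1]^d$ there is an initial condition for which $d$ fixed entries of $K_{jL}$ form the vector $\frac\kappa2(\mathbf 1+f^j(z))$, for all $j\ge1$.*

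The proof uses two lemmas. Let $T(u)=2u^2-1$, applied entrywise to vectors.

**Lemma 2.** *Let $b\in\mathbb R^r$ and $U,V\in\mathbb R^{r\times r}$, and suppose that each row of $(b,U,V)$ has absolute sum less than one. There is a system of $r$ cells, of the type in Theorem 3 and satisfying (a), with the following property. For each $u_0\in[-1,1]^r$, some initial condition gives cell $i$ the gain $\frac\kappa2(1+u_{k,i},\,1-u_{k,i})^\top$ at all times $k\ge1$, where*
$$
u_{k+1}=b+Uu_k+VT(u_k).\tag{10}
$$

*Proof.* Let $T_\kappa(u)=2\kappa u^2-1$, so that $T=\kappa^{-1}T_\kappa+\kappa^{-1}-1$. For $\kappa<1$ close to one, we can rewrite (10) in terms of $T_\kappa$ while keeping the row condition. We do so, and retain the names $b,U,V$.

Observe each pair $\xi^j$ through $\xi^{j,+}+\xi^{j,-}+gv$, where $g^2=\kappa^{-1}-1$. Put $q^{j,+}=\ell\hat\xi^j$ and $q^{j,-}=\ell(\xi^j-\hat\xi^j)$, and let
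$$
\rho_i=1-\sum_j(|U_{ij}|+|V_{ij}|)>|b_i|.
$$
Omitting terms with zero coefficients, define
$$
\xi^{i,\pm}_{k+1}=\sum_j\Big(\varepsilon\sqrt{|U_{ij}|}\;\xi_k^{j,\pm\operatorname{sgn}U_{ij}}+\varepsilon\sqrt{|V_{ij}|}\;q_k^{j,\pm\operatorname{sgn}V_{ij}}\Big)+\sqrt{\frac{\rho_i\pm b_i}2}\;w.
$$
Every term has its own sign or noise, so each pair is a cell for $k\ge1$. Suppose that at time $k$, for all $j$,
$$
\langle\xi^{j,\pm}\rangle=\tfrac12(1\pm u_{k,j}),\qquad\langle q^{j,\pm}\rangle=\tfrac12\big(1\pm T_\kappa(u_{k,j})\big).\tag{11}
$$
Adding second moments gives the first identity at time $k+1$. Then (6) gives the second identity and the gain.

To obtain (11) at time zero, let $p_j=\frac12(1+u_{0,j},1-u_{0,j})^\top$. Take the $\xi_0^j$ independent, with means $\sqrt\kappa\,p_j$ and covariances $\operatorname{diag}(p_j)-\kappa p_jp_j^\top\succeq0$.

For an arbitrary initial condition and $k\ge1$, the cell powers obey
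$$
\sigma_{k+1,i}=\sum_j(|U_{ij}|+|V_{ij}|)\sigma_{k,j}+\rho_i,
$$
so they are bounded. For $x_{k+1}=A_kx_k$ the same identity holds without $\rho_i$. The plant is therefore stable. ∎

It remains to express $f$ as a composition of maps of the form (10). The row condition forbids simply rescaling intermediate results, so this needs an argument.

Let $\mathcal P_0=\{z_1,\dots,z_d\}$. Let $\mathcal P_{l+1}$ consist of the finite sums
$$
b+\sum_i\big(\alpha_ip_i+\beta_iT(p_i)\big),\qquad p_i\in\mathcal P_l,\quad|b|+\sum_i(|\alpha_i|+|\beta_i|)<1.
$$
Write $\|p\|_\infty$ for the maximum of $|p|$ on $[-1,1]^d$. The next proof identifies a norm with $\|\cdot\|_\infty$ through an inequality for squares, an idea familiar from the characterization of real $C(K)$ algebras [17].

**Lemma 3.** *Every real polynomial $p$ with $\|p\|_\infty<1$ belongs to $\mathcal P_l$ for all sufficiently large $l$.*

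*Proof.* For $l\ge1$ the set $\mathcal P_l$ is convex and symmetric. If it contains $p$, it contains $p/t$ for some $t\in(0,1)$. Hence $\mathcal P_l\subset\mathcal P_{l+1}$.

Let $\|\cdot\|_*$ be the Minkowski functional of $\mathcal P=\bigcup_{l\ge1}\mathcal P_l$, so that $\mathcal P=\{p:\|p\|_*<1\}$. By construction, $\|p\|_*\ge\|p\|_\infty$ and $\|1\|_*=\|z_i\|_*=1$. Also,
$$
\|p\|_*<1\ \Longrightarrow\ \|T(p)\|_*\le1.\tag{12}
$$
The identity
$$
pq=\tfrac12T\Big(\frac{p+q}2\Big)-\tfrac12T\Big(\frac{p-q}2\Big)
$$
gives $\|pq\|_*\le\|p\|_*\|q\|_*$. Thus $\|\cdot\|_*$ is finite on all polynomials and is an algebra norm. Its completion $\mathfrak B$ is a real commutative Banach algebra. By (12) and continuity, $T$ maps the closed unit ball of $\mathfrak B$ into itself.

Let $\chi$ be a character of the complexification of $\mathfrak B$, and write $\chi(z_i)=\cos\omega$ with $\omega\in\mathbb C$. The numbers $\chi(T^j(z_i))=\cos(2^j\omega)$ are bounded, so $\omega$ is real. On polynomials, $\chi$ is therefore evaluation at a point of the cube. Consequently a polynomial $p$ with $\|p\|_\infty<1$ has spectral radius less than one.

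For $|\zeta|<1$, the function $-\frac12\log\frac{1+\zeta}2$ has positive real part. Its principal square root $\varphi$ is holomorphic in the unit disc, has real Taylor coefficients, and satisfies $T(e^{-\varphi(\zeta)^2})=\zeta$. By the holomorphic functional calculus, $h=\varphi(p)$ lies in $\mathfrak B$ and
$$
p=T(e^{-h^2}).
$$
For $j\ge\|h\|_*^2$, the element $1-h^2/j=\frac12\big(1-T(h/\sqrt j)\big)$ has norm at most one. So does $e^{-h^2}=\lim_j(1-h^2/j)^j$, and hence so does $p$. Applying this to $p/t$, with $\|p\|_\infty<t<1$, gives $\|p\|_*<1$. ∎

*Proof of Theorem 3.* Choose $L\ge1$ such that all components of $f$ lie in $\mathcal P_L$. Unfolding the definition gives finite vectors of polynomials $\phi_0(z)=z,\ \phi_1,\dots,\ \phi_L=f$. Each is obtained from its predecessor by a map of the form (10) that satisfies the row condition.

For $0\le l<L$, form a layer with one cell for each entry of $\phi_l$. Let each layer drive the next, and let layer $L-1$ drive layer $0$ through the map that produces $\phi_L$. This is a single recursion (10). If layer $0$ starts at $z$, it holds $f^j(z)$ at time $jL$. Lemma 2 completes the proof. ∎

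## IV. Application to Stabilization by Output Feedback

One might hope to remove the oscillations by using a well-chosen constant gain, or a time-invariant filter of higher order. In this section we show that every such replacement can destabilize the loop.

### A. System and Compensator Models

The state has eight components: a cell $\xi$, and scalars $\nu^i,s^i,t^i$ for $i=1,2$. For a parameter $\eta>0$, let
$$
\begin{aligned}
\xi^+_{k+1}&=\tfrac1{\sqrt2}\big(\varepsilon\,\ell(\xi_k-\hat\xi_k)+w\big)+3\varepsilon(t_k^1-\hat t_k^1)+3\varepsilon(t_k^2-\hat t_k^2),\\
\xi^-_{k+1}&=\tfrac1{\sqrt2}\,\varepsilon\,\ell\hat\xi_k+\eta w,\\
\nu^1_{k+1}&=\varepsilon\,\ell\hat\xi_k+\eta w,\\
\nu^2_{k+1}&=\varepsilon\,\ell(\xi_k-\hat\xi_k)+\eta w,\\
s^i_{k+1}&=\varepsilon\,\ell\xi_k+\eta w,\\
t^i_{k+1}&=\varepsilon(s_k^i-\hat s_k^i)+\eta w.
\end{aligned}\tag{13}
$$
The five measurements at time $k$ are
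$$
\xi_k^++\xi_k^-+\eta v,\qquad s_k^i+\varepsilon\nu_k^i+\eta v,\qquad t_k^i+\varepsilon\nu_k^i+\eta v.\tag{14}
$$
This is a regular system of the form (1), with finitely many modes.

Channel $i$ has two consecutive opportunities to cancel a disturbance, first as $s^i$ and then as $t^i$. Whatever remains is amplified and returned to the cell. The channel is jammed by $\nu^i$, and the two jammers cannot both be weak at the same time. They can, however, be weak in turn.

A *linear time-invariant (LTI) compensator* replaces $\hat x_k$ in (13) by
$$
d_k+\sum_{j=1}^k\Theta_{k-j}y_j,
$$
with arbitrary deterministic vectors $d_k$ and matrices $\Theta_j$. This includes LTI state-space compensators of every order.

**Theorem 4.** *For all sufficiently small $\eta>0$, system (13)–(14) has the following properties.*

*(a) For every LTI compensator and every initial condition, $\sup_k\mathbb E\|x_k\|^2=\infty$.*

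*(b) With the LMMSE filter in the loop, there is a nonempty open set of initial conditions for which $\mathbb E\|x_k\|^2$ is bounded and $K_k$ converges to a cycle of period two.*

*(c) The two limiting gains, applied alternately as static output feedback, keep $\mathbb E\|x_k\|^2$ bounded from every initial condition.*

### B. Moment Computations

*Proof of (a).* Suppose that $\mathbb E\|x_k\|^2$ is bounded. Given the modes, $x_k$ is affine in $x_0$ and in the noise samples. Hence $\Sigma_k$ is the sum of a positive semidefinite term due to $x_0$ and $\{d_k\}$, and of one positive semidefinite term for each noise sample. By time invariance, the term due to a sample of $w$ or of $v$ depends only on its lag.

We may therefore take $x_0=0$ and $d_k=0$. Then $\Sigma_k$ is nondecreasing and bounded, so it converges. In this part of the proof, brackets without a time index denote limits.

The state components are uncorrelated, so $\langle\ell\xi\rangle=\langle\xi^+\rangle+\langle\xi^-\rangle=\sigma$, and $\sigma\ge\frac12$. Since $\ell\xi=\ell\hat\xi+\ell(\xi-\hat\xi)$, the triangle inequality gives
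$$
\langle\nu^1\rangle^{1/2}+\langle\nu^2\rangle^{1/2}\ge\sigma^{1/2}.
$$
Fix $i$ with $\langle\nu^i\rangle\ge\sigma/4$.

The component $s_k^i$ and the noise in its measurement are orthogonal to each other and to all other measurements up to time $k$. By (2), every linear function $\hat s_k^i$ of these measurements satisfies
$$
\langle s_k^i-\hat s_k^i\rangle\ge\langle s_k^i\rangle:\langle\nu_k^i\rangle.
$$
The same holds with $t$ in place of $s$. Since $\langle s^i\rangle\ge\sigma$, (13) gives
$$
\langle t^i\rangle\ge\sigma:\frac\sigma4=\frac\sigma5,\qquad\langle\xi^+\rangle\ge\frac12+9\Big(\frac\sigma5:\frac\sigma4\Big)=\frac12+\sigma.
$$
This contradicts $\langle\xi^+\rangle\le\sigma$. ∎

*Proof of (b).* Here $\bar D=0$, and both $M_k=\Sigma_k$ and $R_k$ are diagonal for $k\ge1$. Recursion (3) thus reduces to a rational map of the eight variances. We first set $\eta=0$. With primes denoting the next step, and with $\sigma,\lambda$ as in (6) for $g=0$, the map is
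$$
\begin{gathered}
\langle\xi^+\rangle'=\tfrac12(\sigma-\lambda+1)+9\sum_i\big(\langle t^i\rangle:\langle\nu^i\rangle\big),\qquad\langle\xi^-\rangle'=\tfrac12\lambda,\\
\langle\nu^1\rangle'=\lambda,\qquad\langle\nu^2\rangle'=\sigma-\lambda,\qquad\langle s^i\rangle'=\sigma,\qquad\langle t^i\rangle'=\langle s^i\rangle:\langle\nu^i\rangle.
\end{gathered}\tag{15}
$$
It exchanges the following two vectors of variances.

| | $\xi^+$ | $\xi^-$ | $\nu^1$ | $\nu^2$ | $s^1$ | $s^2$ | $t^1$ | $t^2$ |
|---|---|---|---|---|---|---|---|---|
| Phase I | 1 | 0 | 0 | 1 | 1 | 1 | 1/2 | 0 |
| Phase II | 1/2 | 1/2 | 1 | 0 | 1 | 1 | 0 | 1/2 |

All denominators are positive at both points. The map is therefore smooth near them, jointly in the variances and in $\eta$.

We now linearize (15) along this cycle. When one argument of a scalar parallel sum is zero and the other is positive, the variation of the sum equals the variation of the zero argument.

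1. In phase II we have $u=0$, so $d\lambda=0$.
2. In the following phase I, therefore, $d\langle\xi^-\rangle=d\langle\nu^1\rangle=0$. Since $\sigma-\lambda=4\langle\xi^+\rangle\langle\xi^-\rangle/\sigma$, also $d(\sigma-\lambda)=0$.
3. In the next phase II, $d\langle\nu^2\rangle=d\langle t^1\rangle=0$.
4. In the next phase I, $d\langle t^2\rangle=0$.

From then on, every zero entry of the table has zero variation. So does each term $\langle t^i\rangle:\langle\nu^i\rangle$, and hence $d\sigma'=\frac12d\sigma$. Moreover, $d\lambda$ equals $d\sigma$ in phase I and zero in phase II. By (15), all variations tend to zero, so the cycle is linearly stable.

In a suitable norm, the second iterate of (15) is thus a strict contraction of a small closed ball about phase I into its interior. This remains true for small $\eta>0$. All trajectories starting in the ball then converge to a nearby two-cycle. Its two gains are distinct, since their entries for the cell are close to $(1,0)^\top$ and $(\frac12,\frac12)^\top$.

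Finally, take $\bar x_0=0$, and let $P_0$ be diagonal with entries $\frac12$ for $\xi^+,\xi^-,s^1$ and zero elsewhere. For $\eta=0$, this gives phase I at time $1$. By continuity, for small $\eta$, all nearby initial conditions lead into the ball. They include an open set with $P_0\succ0$. ∎

*Proof of (c).* Since $\bar D=0$ and $F=0$, the filter has the form $\hat x_k=K_ky_k$. Freeze the two limiting gains and apply them alternately. For $k\ge1$ of a fixed parity, $\Sigma_{k+2}=\mathcal L(\Sigma_k)+Q'$, where $\mathcal L$ is linear and order-preserving, and $Q'\succeq\mathbb E[CC^\top]\succ0$.

The limiting cycle supplies a solution $\Sigma^*\succ0$ of $\Sigma^*=\mathcal L(\Sigma^*)+Q'$. Hence $\mathcal L(\Sigma^*)\preceq\theta\Sigma^*$ for some $\theta<1$, and every trajectory is bounded. ∎

### C. Discussion

For this system, recursion (3) has bounded trajectories but no positive semidefinite fixed point. Indeed, by the argument for (c), a fixed point would yield a stabilizing constant gain, contradicting (a). A design based on the algebraic steady-state equations would therefore declare the problem infeasible, although the recursive filter solves it.

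The example also shows that mean-square stabilizability by LTI compensators, the notion studied in [7], is strictly stronger than stabilizability by linear compensators. Period two already separates them.

## V. Conclusion

We examined the steady state of the LMMSE filter in regular feedback systems with white random modes. For a stable plant, feedback in the measurement equation preserves exponential convergence. With feedback in the dynamics equation, the gain can be chaotic and can follow any polynomial map of a cube into its interior. Its oscillation can also be necessary for stability.

Two cases are not settled here. One is whether a bounded loop with a scalar state can fail to converge. The other is the asymptotic behavior under measurement feedback when the plant is not stable.
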